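# Async-RED in One Pass: A Short Convergence Proof using a Three-Point Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Async-RED is an asynchronous block-parallel algorithm for inverse problems regularized by a denoiser. Sun et al. bounded its fixed-point residual for both batch and minibatch gradients. Their proof makes two passes over the trajectory: one bounds the residual at the stale iterates, and the other transfers that bound to the actual iterates. We remove the second pass with an elementary inequality that controls both residuals at once, without an objective function. Summing this inequality proves both theorems of Sun et al. under their assumptions. It also gives smaller constants, allows larger stepsizes, and covers inconsistent reads.

## 1 Introduction

Recovering an image $x\in\mathbb R^n$ from incomplete or noisy data requires prior information. *Plug-and-play priors* [1] and *regularization by denoising (RED)* [2] supply this information through an image denoiser. Sun, Liu, Sun, Wohlberg, and Kamilov [3] adapted RED to multicore systems. In their algorithm, Async-RED, each core updates a random block of the image from a possibly outdated copy. Their main result is an $O(1/t)$ bound on the squared residual, with an additive error when minibatches are used.

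The difficulty is that the algorithm evaluates its operator at a *stale* iterate, whereas the guarantee concerns the *actual* iterate. In convex minimization, values of the objective connect the two points. A general denoiser has no objective, and [3] handles the two points by two successive arguments, each with its own sum over the delays.

We connect the two points before summing. A single vector lies close to both residuals, and expanding one square turns this observation into a three-point inequality (Lemma 2). The rest of the proof is one telescoping sum and one delay estimate. The argument is self-contained and uses no lemma from [3].

## 2 Background

**Regularization by denoising.** Given a data-fidelity term $g$, a denoiser $\mathsf D_\sigma$, and a weight $\tau>0$, RED looks for a point in the zero set $\mathsf{zer}(\mathsf G)$ of

$$\mathsf G:=\nabla g+\tau(\mathsf I-\mathsf D_\sigma). \tag{1}$$

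This operator is generally not a gradient [4]. Its cocoercivity, for smooth convex $g$ and nonexpansive $\mathsf D_\sigma$, underlies the analyses in [5] and [3]. Lemma 1 reproves that fact by the same idea.

**Asynchronous fixed-point methods.** The batch version of Async-RED is an instance of ARock [6]. The analyses in [6, 7] use exact operator evaluations and Lyapunov functions that store past iterates. Feyzmahdavian and Johansson [8] shortened many asynchronous convergence proofs through general lemmas on sequences; their rates for ARock concern pseudo-contractive operators. Nguyen-Trung and Tran-Dinh [9] obtain faster rates for cocoercive equations with a different, accelerated algorithm. We know of no earlier proof of the two theorems of [3] other than the original one.

**Three-point inequalities.** A $(1/M)$-cocoercive operator $\mathsf G$ with a zero $x^\ast$ satisfies the standard bound

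$$\mathsf G(z)^{\mathsf T}(x-x^\ast)\ge-\tfrac M4\|x-z\|^2,$$

see [10, Lemma B.1] and [11, Eq. (3)]. This bound retains neither residual. More is true when $\mathsf G=\nabla f$ for a convex $f$, since passing through the values of $f$ gives

$$\|\mathsf G(x)\|^2+\|\mathsf G(z)\|^2\le 2M\,\mathsf G(z)^{\mathsf T}(x-x^\ast)+M^2\|x-z\|^2. \tag{2}$$

The form of (2) with $2M(f(x)-f(x^\ast))$ in place of $\|\mathsf G(x)\|^2$ underlies the one-pass analysis of delayed gradient descent in [8, Section 2]. That analysis is the closest precedent for ours, and our summation follows its standard pattern.

Inequality (2) fails for general cocoercive operators. For example, let $\mathsf J$ be a quarter turn of the plane, and take $\mathsf G=(\mathsf I-\mathsf J)/2$, $M=1$, $x^\ast=0$, and $x=z-\mathsf G(z)$. Then (2) reduces to $\|z\|^2/4\le0$. Our contribution is the substitute

$$\tfrac12\|\mathsf G(x)\|^2+\|\mathsf G(z)\|^2\le 2M\,\mathsf G(z)^{\mathsf T}(x-x^\ast)+2M^2\|x-z\|^2. \tag{3}$$

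It needs no objective, and its constants are good enough to recover both theorems of [3] in full. Its proof uses the displacement between the actual iterate and a forward step from the stale one, a vector that also serves as the update direction in [12].

## 3 Asynchronous RED

This section recalls the two algorithms of [3]. Split the coordinates of $\mathbb R^n$ into $b\ge1$ blocks, and let $\mathsf P_i$ be the orthogonal projection onto block $i$. Then

$$\sum_{i=1}^b\mathsf P_ix=x\qquad\text{and}\qquad\sum_{i=1}^b\|\mathsf P_ix\|^2=\|x\|^2. \tag{4}$$

Starting from a fixed $x^0$, both algorithms iterate

$$x^{k+1}=x^k-\gamma v^k, \tag{5}$$

where $\gamma>0$ is the stepsize. The direction $v^k$ is computed from a stale iterate $\tilde x^k=x^{k-\Delta_k}$, whose delay $\Delta_k\in\{0,\dots,k\}$ may be random.

### 3.1 Async-RED using Batch Gradient

Async-RED-BG draws $i_k$ uniformly from $\{1,\dots,b\}$ and sets $v^k=\mathsf P_{i_k}\mathsf G(\tilde x^k)$.

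### 3.2 Async-RED using Stochastic Gradient

Write $g=\frac1\ell\sum_{j=1}^\ell g_j$. At each iteration, Async-RED-SG also draws $j_1,\dots,j_w$ uniformly from $\{1,\dots,\ell\}$ and sets

$$v^k=\mathsf P_{i_k}\widehat{\mathsf G}(\tilde x^k),\qquad \widehat{\mathsf G}:=\widehat\nabla g+\tau(\mathsf I-\mathsf D_\sigma),\qquad\widehat\nabla g:=\frac1w\sum_{s=1}^w\nabla g_{j_s}.$$

As in the analysis of [3], the indices drawn for update $k$ are independent of one another and of the history $(x^0,\dots,x^k,\Delta_0,\dots,\Delta_k)$.

## 4 Convergence Analysis of Async-RED

We work under the four assumptions of [3].

**Assumption 1.** There is an integer $\lambda\ge0$ such that $\Delta_k\le\lambda$ for all $k$.

**Assumption 2.** The set $\mathsf{zer}(\mathsf G)$ is nonempty, and its points lie within distance $R_0<\infty$ of $x^0$.

Only one such point is needed in the proof.

**Assumption 3.** **(a)** Each $g_j$ is convex and differentiable with an $L_j$-Lipschitz gradient, where $L_j>0$. **(b)** There is $\nu>0$ such that, for every $x\in\mathbb R^n$,

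$$\mathbb E\big[\widehat\nabla g(x)\big]=\nabla g(x),\qquad\mathbb E\|\widehat\nabla g(x)-\nabla g(x)\|^2\le\frac{\nu^2}{w}.$$

By (a), $g$ is convex and $\nabla g$ is $L$-Lipschitz for $L:=\max_jL_j$.

**Assumption 4.** For all $x,z\in\mathbb R^n$, we have $\|\mathsf D_\sigma(x)-\mathsf D_\sigma(z)\|\le\|x-z\|$.

The results are expressed through two numbers,

$$M:=L+2\tau\qquad\text{and}\qquad\kappa:=\gamma M+\frac{2(\lambda\gamma M)^2}{b}.$$

**Theorem 1.** *Under Assumptions 1–4, if $\kappa\le1$, then for every $t\ge1$ Async-RED-BG satisfies*

$$\frac1t\sum_{k=0}^{t-1}\mathbb E\|\mathsf G(x^k)\|^2\le\frac{2Mb}{\gamma t}R_0^2.$$

Thus the delay enters the batch guarantee only through the admissible stepsizes. Minibatches add one term.

**Theorem 2.** *Under Assumptions 1–4, if $\kappa\le1$, then for every $t\ge1$ Async-RED-SG satisfies*

$$\frac1t\sum_{k=0}^{t-1}\mathbb E\|\mathsf G(x^k)\|^2\le\frac{2Mb}{\gamma t}R_0^2+\frac{2\kappa\nu^2}{w}.$$

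These bounds contain the original ones.

**Corollary 1** (Theorems 1 and 2 of [3]). *Suppose that Assumptions 1–4 hold and that $0<\gamma\le1/((1+2\lambda)(L+2\tau))$. Put $C=(L+2\tau)(1+\lambda)\nu^2$ and $D=2\lambda^2/(1+\lambda)^2$. Then, for every $t\ge1$, Async-RED-SG satisfies*

$$\min_{0\le k\le t-1}\mathbb E\|\mathsf G(x^k)\|^2\le\Big[\frac Db+2\Big]\frac{(L+2\tau)b}{\gamma t}R_0^2+\Big[\frac{2D}b+2\Big]\frac\gamma wC,$$

*and Async-RED-BG satisfies the same bound without the last term. Both bounds remain true with $D$ replaced by $0$.*

In [3], the constant $D$ is the cost of the second pass, from stale to actual iterates. It disappears together with that pass.

**Remark 1.** The condition $\kappa\le1$ holds whenever $\gamma M\le1/(1+c)$, where $c=\lambda\sqrt{2/b}$. Indeed, in that case $\kappa=\gamma M+(c\gamma M)^2\le(1+c)\gamma M\le1$. This dependence on $\lambda/\sqrt b$ is familiar from the asymptotic theory of ARock [6].

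**Remark 2.** Let $R_0>0$ and $\gamma=(R_0/\nu)\sqrt{bw/t}$, with $t$ large enough that $\kappa\le1$. Substitution in Theorem 2 gives

$$\frac1t\sum_{k=0}^{t-1}\mathbb E\|\mathsf G(x^k)\|^2\le4MR_0\nu\sqrt{\frac b{wt}}+\frac{4\lambda^2M^2R_0^2}{t}.$$

The delay affects only the term that decays faster in $t$, as it does in smooth convex minimization [13].

This bound replaces Remark 1 of [3], whose dependence on $w$ contains a slip. The stepsize $\gamma=1/\sqrt{wt}$ chosen there gives $1/(\gamma t)=\sqrt{w/t}$, rather than $1/\sqrt{wt}$. For $t=1$ and $w\to\infty$, the bound printed there would force $\mathsf G(x^0)=0$. The two theorems of [3] are unaffected.

Complete proofs follow in the supplement.

## 5 Conclusion

The convergence guarantees of Async-RED follow from summing one deterministic inequality that contains both the stale and the actual residual. The inequality uses only cocoercivity, so it may also shorten the analysis of other delayed methods that have no objective function.

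# Supplementary Material

Supplement A isolates what the proof needs from the memory model. Supplement B proves the results of Section 4. Supplement C proves the textbook fact about convex gradients that we use.

## A Memory Access

Set $v^s=0$ for $s<0$. By (5) and Assumption 1, $\tilde x^k-x^k$ is the sum of some of the vectors $\gamma v^{k-\lambda},\dots,\gamma v^{k-1}$. The Cauchy–Schwarz inequality gives

$$\sum_{k=0}^{t-1}\|x^k-\tilde x^k\|^2\le\lambda\gamma^2\sum_{k=0}^{t-1}\sum_{s=k-\lambda}^{k-1}\|v^s\|^2\le\lambda^2\gamma^2\sum_{k=0}^{t-1}\|v^k\|^2, \tag{6}$$

since each $s$ occurs for at most $\lambda$ values of $k$.

It does not matter which of the last $\lambda$ updates are missing from $\tilde x^k$. The results therefore also hold for the *inconsistent reads* of [6], with the set of missing updates taking the place of $\Delta_k$ in the history.

## B Proof of Analysis

Fix $x^\ast\in\mathsf{zer}(\mathsf G)$. Define the forward step $\mathsf F:=\mathsf I-\mathsf G/M$, and note that $\mathsf F(x^\ast)=x^\ast$.

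### B.1 The Three-Point Inequality

The first lemma expresses the cocoercivity of $\mathsf G$ in terms of $\mathsf F$.

**Lemma 1.** *Under Assumptions 3(a) and 4, for all $x,z\in\mathbb R^n$,*

$$(\mathsf G(x)-\mathsf G(z))^{\mathsf T}(\mathsf F(x)-\mathsf F(z))\ge0.$$

*Moreover, $\mathsf F$ and $\mathsf G/M$ are nonexpansive.*

*Proof.* Let $h=x-z$, and let $a$, $d$, $u$ be the corresponding differences of $\nabla g$, $\mathsf D_\sigma$, $\mathsf G$, so that $u=a+\tau h-\tau d$. Proposition 1 in Supplement C gives $\|a\|^2\le La^{\mathsf T}h$, which is equivalent to $\|2a-Lh\|\le L\|h\|$. Since $\|d\|\le\|h\|$,

$$\|2u-Mh\|=\|(2a-Lh)-2\tau d\|\le M\|h\|.$$

Squaring gives $u^{\mathsf T}(h-u/M)\ge0$, which is the first claim. The vectors $u/M$ and $h-u/M$ sum to $h$ and have a nonnegative inner product, so neither is longer than $h$. ∎

**Lemma 2.** *Under Assumptions 3(a) and 4, for all $x,z\in\mathbb R^n$,*

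$$\tfrac12\|\mathsf G(x)\|^2+\|\mathsf G(z)\|^2\le2M\,\mathsf G(z)^{\mathsf T}(x-x^\ast)+2M^2\|x-z\|^2.$$

*Proof.* Put $r=M(x-\mathsf F(z))$ and $\delta=M\|x-z\|$. The vector $r$ is close to both residuals:

$$\|r-\mathsf G(z)\|=\delta,\qquad\|r-\mathsf G(x)\|=M\|\mathsf F(x)-\mathsf F(z)\|\le\delta.$$

The second relation gives $\frac12\|\mathsf G(x)\|^2\le\|r\|^2+\delta^2$. Adding $\|\mathsf G(z)\|^2$ and expanding the square of the first relation, we get

$$\tfrac12\|\mathsf G(x)\|^2+\|\mathsf G(z)\|^2\le\|r\|^2+\|\mathsf G(z)\|^2+\delta^2=2\,\mathsf G(z)^{\mathsf T}r+2\delta^2.$$

Lemma 1 for the pair $z,x^\ast$ says that $\mathsf G(z)^{\mathsf T}(\mathsf F(z)-x^\ast)\ge0$. Hence $\mathsf G(z)^{\mathsf T}r\le M\,\mathsf G(z)^{\mathsf T}(x-x^\ast)$. ∎

### B.2 Proof of Theorems 1 and 2

For Theorem 1, read $\widehat{\mathsf G}=\mathsf G$ and $\nu=0$ below. Let $\mathbb E_k$ denote expectation conditional on $(x^0,\dots,x^k,\Delta_0,\dots,\Delta_k)$. Averaging over the block by (4), and then over the minibatch by Assumption 3(b), gives

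$$b\,\mathbb E_k[v^k]=\mathsf G(\tilde x^k),\qquad b\,\mathbb E_k\|v^k\|^2=\mathbb E_k\|\widehat{\mathsf G}(\tilde x^k)\|^2\le\|\mathsf G(\tilde x^k)\|^2+\frac{\nu^2}w. \tag{7}$$

Since $\mathsf G$ is Lipschitz, (7) shows by induction that $x^k$, $\tilde x^k$, and $v^k$ are square integrable. All expectations below are therefore finite.

Let all sums run over $k=0,\dots,t-1$. Expanding $\|x^{k+1}-x^\ast\|^2$ by (5) and telescoping gives

$$2\sum(v^k)^{\mathsf T}(x^k-x^\ast)=\frac{\|x^0-x^\ast\|^2-\|x^t-x^\ast\|^2}{\gamma}+\gamma\sum\|v^k\|^2. \tag{8}$$

Now sum Lemma 2 over the pairs $(x,z)=(x^k,\tilde x^k)$ and take expectations:

$$
\begin{aligned}
&\tfrac12\sum\mathbb E\|\mathsf G(x^k)\|^2+\sum\mathbb E\|\mathsf G(\tilde x^k)\|^2\\
&\qquad\le2Mb\sum\mathbb E\big[(v^k)^{\mathsf T}(x^k-x^\ast)\big]+2M^2\sum\mathbb E\|x^k-\tilde x^k\|^2&&\text{by Lemma 2 and (7)}\\
&\qquad\le\frac{MbR_0^2}\gamma+\underbrace{\big(\gamma Mb+2\lambda^2\gamma^2M^2\big)}_{=\,\kappa b}\sum\mathbb E\|v^k\|^2&&\text{by (8) and (6)}\\
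&\qquad\le\frac{MbR_0^2}\gamma+\frac{\kappa t\nu^2}w+\kappa\sum\mathbb E\|\mathsf G(\tilde x^k)\|^2&&\text{by (7).}
\end{aligned}
$$

Because $\kappa\le1$, the stale residuals on the left absorb those on the right. Multiplying by $2/t$ proves both theorems. ∎

### B.3 Proof of Corollary 1

The stepsize condition gives $2\lambda\gamma M\le1$. Hence

$$\kappa\le\gamma M(1+\lambda/b)\le\gamma M(1+\lambda)\le1.$$

Theorems 1 and 2 therefore apply, and $\kappa\nu^2\le\gamma C$. A minimum is at most an average, so both bounds hold with $0$ in place of $D$. Since $D\ge0$, they also hold as stated. ∎

## C Background on Monotone Operators

The following is the classical Baillon–Haddad inequality. We include its usual proof [14, Theorem 2.1.5].

**Proposition 1.** *If $g$ is convex and $\nabla g$ is $L$-Lipschitz with $L>0$, then $a=\nabla g(x)-\nabla g(z)$ satisfies $\|a\|^2\le La^{\mathsf T}(x-z)$.*

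*Proof.* For every $y$,

$$g(z)+\nabla g(z)^{\mathsf T}(y-z)\le g(y)\le g(x)+\nabla g(x)^{\mathsf T}(y-x)+\tfrac L2\|y-x\|^2.$$

The left inequality is convexity, and the right one follows by integrating $\nabla g$ along the segment from $x$ to $y$. Taking $y=x-a/L$ gives

$$\frac{\|a\|^2}{2L}\le g(x)-g(z)-\nabla g(z)^{\mathsf T}(x-z).$$

Add the same inequality with $x$ and $z$ exchanged. ∎
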